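# Dynamic Pricing When the Demand Function Is Neither Known Nor Trusted: Exact Minimax Regret and Optimal Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller prices a finite inventory over a finite horizon. She does not know the demand function, as in Besbes and Zeevi (2009). In addition, nature may distort the demand rate at every instant, subject to a relative entropy penalty, as in Lim and Shanthikumar (2007). Equivalently, the seller has exponential utility, with coefficient $\eta$, for the season's revenue. We ask how much she can still learn. For every uniformly Lipschitz class of demand functions bounded above and away from zero, we determine the large-market limit of the minimax regret exactly. The limit is a static expression in the arithmetic and geometric means of members of the class. It is a lower bound at every market size $n$, and we give a policy that attains it up to $O(n^{-1/2})$. For the nonparametric class of regular demand functions the limit is positive, of order $\eta\log(1/\eta)$ for small $\eta$. It is zero when inventory is sufficiently scarce, and when only the market size is unknown. When only price sensitivity is unknown, it turns from zero to positive at an explicit threshold.

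**Keywords:** Revenue management, pricing, learning, relative entropy, risk aversion, minimax regret, value of information.

## 1 Introduction

A seller can have two kinds of doubt about a demand model. She may not know which demand function describes her market, and she may suspect that no fixed demand function describes it exactly.

Besbes and Zeevi (2009) address the first doubt in the single product model of Gallego and van Ryzin (1994). They show that learning during the season drives the relative revenue loss, or *regret*, to zero as the market grows. Lim and Shanthikumar (2007) address the second. In their model a nominal demand function is given, and an adversary distorts it continually at a cost measured by relative entropy. Besbes and Zeevi single out that paper as perhaps the closest to theirs, but judge its adversary too conservative to leave room for learning.

This suggests a question that, to our knowledge, has not been studied. *If the nominal demand function is unknown and nature can distort demand at every instant, how much of the informed seller's value can a learning seller recover?* The same question can be posed without an adversary, since the robust value of a policy is the certainty equivalent of its revenue under exponential utility. It then asks what the demand function is worth to a seller who cares about downside risk.

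The difficulty is that a distortion now does two kinds of damage. It removes sales, and it makes one demand function look like another. A policy that confines its experiments to a vanishing fraction of the season can be misled at a vanishing cost. Our contributions are as follows.

i.) We compute the limiting minimax regret exactly, for parametric and nonparametric classes alike (Proposition 3). More generally, we characterize, up to $O(\sqrt n)$, all the guarantees that one policy can offer across a class (Algorithm 1, Propositions 1 and 2).

ii.) For the class of regular demand functions, we show that the limit is of order $\eta\log(1/\eta)$, where $\eta$ measures the strength of the adversary. The logarithm is necessary (Proposition 4).

iii.) When inventory is sufficiently scarce, the regret over regular demand functions is $O(n^{-1/2})$. A simple rule that uses neither $\eta$ nor any demand model achieves this (Algorithm 2, Proposition 5).

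iv.) Unknown market size carries no limiting regret for any $\eta$. Unknown price sensitivity exhibits a phase transition (Proposition 6).

Thus learning survives the adversary, and is sometimes asymptotically free. When it is not free, information about demand is worth a fixed fraction of the seller's value, however large the market.

**The remainder of the paper.** Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 derives the formula, and Sections 5 and 6 treat nonparametric and parametric classes. The propositions are proved in Appendix A and two lemmas in Appendix B.

## 2 Related Literature

**Learning with inventory constraints.** Besbes and Zeevi (2009) obtain regret of order $n^{-1/4}$ for regular demand and $n^{-1/2}$ for one unknown parameter, up to logarithms. Under smoothness and strong concavity, Wang, Deng and Ye (2014) reach $n^{-1/2}$, up to logarithms, without a parametric model; see also Lei, Jasin and Sinha (2014). Wang et al. conclude that parametric knowledge has little value. Chen and Wang (2023) allow a limited number of outlier customers. All of these papers evaluate expected revenue.

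**Robustness and risk.** Our criterion and its equivalence with exponential utility come from Lim and Shanthikumar (2007), where the nominal model is known. Besbes and Rieger (2026) study how risk aversion alters learning in the newsvendor problem. Maillard (2013) applies the entropic criterion to the individual arms of a bandit. We apply it to total revenue, so that it includes the risk created by learning. That risk is the subject of Fan and Glynn (2021) and Simchi-Levi, Zheng and Zhu (2023). The latter determine the optimal *order* of the tail exponent of bandit regret for a given order of expected regret. We obtain exact constants for exponential moments, with a continuum of actions, a nonparametric class and a resource constraint. Merhav (2011) studies exponential moments and universal strategies in information theory.

**Related work in other disciplines.** Algorithm 1 is assembled from known ideas:

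- approachability (Blackwell 1956), implemented through online gradient steps (Zinkevich 2003; Abernethy, Bartlett and Hazan 2011);
- adding a model's value to its log-likelihood (Kumar and Becker 1982; Zhang 2022);
- pacing by a dual variable (e.g., Balseiro and Gur 2019).

Our formula resembles the decision-estimation coefficient of Foster, Kakade, Qian and Rakhlin (2021). That coefficient determines expected regret up to factors that include the complexity of the class. In our problem, a particular measure of information, the gap between the arithmetic and geometric means, makes the upper and lower bounds coincide. Lemma 1 is in the spirit of the one-dimensional information bound of Bubeck, Dekel, Koren and Peres (2015).

## 3 Problem Formulation

**Model primitives.** The horizon is $[0,T]$. The seller may post any price in $[\underline p,\bar p]$, where $0<\underline p<\bar p<\infty$, or a price $p_\infty$ at which there is no demand. In a market of size $n$ the inventory is $nx$, and sales form a point process $N$ with nominal intensity $n\lambda(p(t))$. We write $a=x/T$.

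A policy $\pi$ sets the price charged at time $t$ as a function of the sales before $t$. It is *admissible* if $N(T)\le nx$ almost surely, and we consider only admissible policies. The revenue is $Y=\int_0^Tp(t)\,dN(t)$, and $\mathbb P_\lambda$ denotes the nominal law of the sales path under $\pi$. The seller knows only that $\lambda$ belongs to a class $\mathcal C$. The following is assumed throughout.

**Assumption 1** *There are positive constants $l_0,M,\overline K$ such that every $\lambda\in\mathcal C$ is $\overline K$-Lipschitz and satisfies $l_0\le\lambda\le M$ on $[\underline p,\bar p]$.*

**The robust objective.** Fix $\eta>0$. Nature may replace $\mathbb P_\lambda$ by any law $\mathbb Q$, and so may alter the intensity at each instant in response to the history. It is charged $1/\eta$ per unit of relative entropy. The value of a policy is

$$
J_n^\pi(\lambda)=\inf_{\mathbb Q}\Big\{\mathbb E_{\mathbb Q}[Y]+\frac1\eta D(\mathbb Q\,\|\,\mathbb P_\lambda)\Big\}=-\frac1\eta\log\mathbb E_\lambda\big[e^{-\eta Y}\big]. \tag{1}
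$$

The second equality is the variational formula for bounded random variables (Dupuis and Ellis 1997, Proposition 1.4.2). Letting $\eta\to0$ recovers expected revenue.

**A full information benchmark.** A *mixture* is a finitely supported probability distribution $\nu$ on $\mathcal C$. Its arithmetic and geometric mean demand functions are

$$
A_\nu(p)=\mathbb E_\nu[\lambda(p)],\qquad G_\nu(p)=\exp\mathbb E_\nu[\log\lambda(p)].
$$

For a shadow price $z\ge0$ of inventory, put

$$
H_\nu(z,p)=\frac{A_\nu(p)-e^{-\eta(p-z)}G_\nu(p)}{\eta},\qquad H_\nu(z,p_\infty)=0,
$$

and define

$$
W(\nu)=\min_{z\ge0}\Big\{zx+T\max_pH_\nu(z,p)\Big\}. \tag{2}
$$

Maxima over $p$ include $p_\infty$. When $\nu$ is the point mass at $\lambda$, we write $H_\lambda$ for $H_\nu$ and $V(\lambda)$ for $W(\nu)$.

As $\eta\to0$ we have $H_\lambda(z,p)\to(p-z)\lambda(p)$, so $V$ is the robust counterpart of the usual deterministic relaxation, written in dual form. We will see that $nV(\lambda)$ is the informed seller's value up to $O(\sqrt n)$.

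**The minimax regret objective.** The regret of a policy is

$$
\mathcal R_n^\pi(\lambda)=1-\frac{J_n^\pi(\lambda)}{nV(\lambda)},
$$

and we seek $\inf_\pi\sup_{\lambda\in\mathcal C}\mathcal R_n^\pi(\lambda)$.

## 4 Main Results: The Minimax Regret

### 4.1 A pricing algorithm

A *target* is a function $v:\mathcal C\to[0,\bar px]$. It expresses the wish to secure $nv(\lambda)$ if the nominal demand function is $\lambda$. We call $v$ *feasible* if

$$
\mathbb E_\nu[v(\lambda)]\le W(\nu)\quad\text{for every mixture }\nu. \tag{3}
$$

The algorithm keeps track of a mixture through the averages of $\lambda$, $\log\lambda$ and $v(\lambda)$. Let $\mathcal H$ be the Hilbert space of absolutely continuous functions on $[\underline p,\bar p]$ with $\|f\|^2=f(\underline p)^2+\int(f')^2<\infty$. The function $\chi_p(q)=1+\min\{p,q\}-\underline p$ satisfies $\langle f,\chi_p\rangle=f(p)$. Put $\chi_{p_\infty}=0$.

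Let $\mathcal K\subset\mathcal H\times\mathcal H\times\mathbb R$ be the closed convex hull of the points

$$
\phi(\lambda)=(\lambda,\log\lambda,v(\lambda)),\qquad\lambda\in\mathcal C,
$$

and let $\Pi$ be the projection onto $\mathcal K$. For $\xi=(A,g,\omega)\in\mathcal K$, define $H_\xi$ as $H_\nu$ with $A$ and $e^g$ in place of $A_\nu$ and $G_\nu$.

The season is divided into *rounds*. A round holds one price until a sale occurs, $1/n$ units of time pass, or the season ends. For round $k$, let $s_k\in\{0,1\}$ be the number of sales and let $\tau_k\in[0,1]$ be $n$ times its length.

**Algorithm 1:** $\pi(v)$

**Step 1. Initialization:**

(a) Set $\alpha=n^{-1/2}$, $\ \bar z=\bar p+\eta^{-1}\log(M/l_0)$ and $a_n=a-(\bar z+1)/(T\sqrt n)$. If $a_n\le0$, post $p_\infty$ for the whole season.

(b) Set $z_1=0$ and choose any $\xi_1\in\mathcal K$.

**Step 2. Pricing/learning:** For $k=1,2,\dots$ until time $T$:

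(a) If $\max_pH_{\xi_k}(z_k,p)>0$, let $p_k$ be the smallest maximizer. Otherwise let $p_k=p_\infty$. Run one round at price $p_k$.

(b) With $u_k=(-\tau_k\chi_{p_k},\ s_k\chi_{p_k},\ \eta\tau_k/T)$, set

$$
\xi_{k+1}=\Pi(\xi_k+\alpha u_k),\qquad z_{k+1}=\big(z_k+\alpha(s_k-a_n\tau_k)\big)^+ .
$$

**Intuition.** The index maximized in Step 2(a) splits into two terms:

$$
H_\nu(z,p)=A_\nu(p)\,\frac{1-e^{-\eta(p-z)}}{\eta}+e^{-\eta(p-z)}\,\frac{A_\nu(p)-G_\nu(p)}{\eta}. \tag{4}
$$

The first is the robust profit rate under average demand. The second is an exploration bonus, which vanishes exactly where the candidate demand functions agree. Where they disagree, no single demand rate is cheap for nature to produce under all of them.

Step 2(b) moves weight toward demand functions that explain the data and have a high target. The steps are small, so a short stretch of distorted demand cannot eliminate a candidate.

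### 4.2 Performance analysis

In this section $C$ depends only on $\eta,x,T,\underline p,\bar p$ and the constants in Assumption 1.

**Proposition 1** *If $v$ is feasible, then $\pi=\pi(v)$ is admissible and*

$$
J_n^\pi(\lambda)\ge nv(\lambda)-C\sqrt n\qquad\text{for all }\lambda\in\mathcal C\text{ and }n\ge1 .
$$

Conversely, no policy can violate (3).

**Proposition 2** *For every $n\ge1$, every admissible policy $\pi$ and every mixture $\nu$,*

$$
\mathbb E_\nu[J_n^\pi(\lambda)]\le nW(\nu).
$$

For the class $\{\lambda\}$, the two propositions give $nV(\lambda)-C\sqrt n\le\sup_\pi J_n^\pi(\lambda)\le nV(\lambda)$. Measuring regret against the optimal informed policy would therefore change it by only $O(n^{-1/2})$. For a general class they give our main result.

**Proposition 3 (Exact minimax regret)** *Define*

$$
\rho_\eta(\mathcal C)=1-\inf_\nu\frac{W(\nu)}{\mathbb E_\nu[V(\lambda)]}. \tag{5}
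$$

*Then, for all $n\ge1$,*

$$
\rho_\eta(\mathcal C)\ \le\ \inf_\pi\sup_{\lambda\in\mathcal C}\mathcal R_n^\pi(\lambda)\ \le\ \rho_\eta(\mathcal C)+\frac{C}{\sqrt n}.
$$

The class need not be parametric or convex, and revenue need not be concave. Formula (5) involves no dynamics. As the proof of Proposition 2 shows, nature can enforce it with a demand rate that depends only on the current price.

Other targets describe the cost of hedging against misspecification. Suppose the seller wants a fraction $\beta_1$ of $V$ on a parametric subfamily and a fraction $\beta_2$ on the rest of $\mathcal C$. This is asymptotically achievable if and only if the corresponding target satisfies (3).

## 5 Main Results: The Nonparametric Case

Fix $\underline K>0$. Let $\mathcal L$ consist of all functions that satisfy Assumption 1, decrease at rate at least $\underline K$, and are *regular*, meaning that the revenue rate is concave in the demand rate. This is the class of Besbes and Zeevi (2009), with the added floor $l_0$.

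### 5.1 The "price" of uncertainty

For the lower bound we need $\mathcal L$ to contain one instance in which revenue peaks at a kink and inventory does not bind.

**Assumption 2** *Some $\lambda_0\in\mathcal L$ is linear with slope $-b_1$ to the left of a price $p_0\in(\underline p,\bar p)$, and linear with slope $-b_2$ to its right. The value $d=\lambda_0(p_0)$ satisfies $b_1p_0<d<b_2p_0$ and $d\le x/T$.*

For example, take the price range $[1,3]$ and $(p_0,d,b_1,b_2)=(2,4,1,3)$. The assumption then holds whenever $l_0\le1$, $\underline K\le1$, $\overline K\ge3$, $M\ge5$ and $x/T\ge4$.

**Proposition 4** *There is a constant $C'$, independent of $\eta$, such that*

$$
\rho_\eta(\mathcal L)\le C'\eta\log(1/\eta)\qquad\text{for all }\eta\le1/2 .
$$

*Under Assumption 2 there is also $c'>0$ such that $\rho_\eta(\mathcal L)\ge c'\eta\log(1/\eta)$ for all sufficiently small $\eta$.*

Under Assumption 2, then, even a very weak adversary rules out asymptotic optimality. The logarithm arises because nature can hide a better price at any of about $\log(1/\eta)$ distance scales, and guarding against each scale costs order $\eta$.

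By comparison, the adversary costs an informed seller only $O(\eta)$, since $H_\lambda(z,p)=(p-z)\lambda(p)+O(\eta)$ for $z\le\bar p$. In the worst case, a weak adversary therefore does more harm by misleading the seller than by removing her customers.

### 5.2 An optimal algorithm when inventory is scarce

Let $p^u$ be the smallest maximizer of $p\lambda(p)$, and define

$$
\mathcal S_\eta=\Big\{\lambda\in\mathcal L:\ \lambda(\bar p)\le a,\quad\log\frac{\lambda(p^u)}{a}\ge\max\big\{\eta\bar p,\sqrt{2\eta\bar p}\big\}\Big\}.
$$

As $\eta$ decreases to zero, $\mathcal S_\eta$ increases to the set of all $\lambda\in\mathcal L$ with $\lambda(\bar p)\le a<\lambda(p^u)$. These are the instances whose run-out price $p^c=\lambda^{-1}(a)$ is feasible and exceeds $p^u$.

The next policy is a Robbins–Monro (1951) recursion, like the one in Algorithm 4 of Besbes and Zeevi (2009). Here it has a constant step and runs for the whole season.

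**Algorithm 2:** $\pi^S$

**Step 1. Initialization:** Set $\alpha=n^{-1/2}$, $q_1=\bar p$ and $a_n=a-(\bar p+1)/(T\sqrt n)$. If $a_n\le0$, post $p_\infty$ for the whole season.

**Step 2. Pricing/learning:** For $k=1,2,\dots$ until time $T$, run one round at price $q_k$ if $q_k\le\bar p$, and at $p_\infty$ otherwise. Then set

$$
q_{k+1}=\max\{\underline p,\ q_k+\alpha(s_k-a_n\tau_k)\}.
$$

**Proposition 5** *The policy $\pi^S$ is admissible. For every $\eta>0$ there is a constant $C$ such that*

$$
\mathcal R_n^{\pi^S}(\lambda)\le\frac C{\sqrt n}\qquad\text{for all }\lambda\in\mathcal S_\eta\text{ and }n\ge1.
$$

The policy holds sales to a fixed pace. Nature can keep the price low only by suppressing demand continually, and it pays for as long as it does so.

Since $\pi^S$ does not depend on $\eta$, the proposition also gives a tail bound. Fix $\lambda\in\mathcal L$ with $\lambda(\bar p)\le a<\lambda(p^u)$, and fix $\varepsilon>0$. For small $\eta$ we have $\lambda\in\mathcal S_\eta$ and, by Fact 1 below, $V(\lambda)\ge xp^c-\varepsilon/2$. Markov's inequality yields

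$$
\mathbb P_\lambda\big(Y\le n(xp^c-\varepsilon)\big)\le e^{-\eta\varepsilon n/2+O(\sqrt n)} .
$$

In Gaussian two-armed bandits, by contrast, sublinear regret is incompatible with tails that decay exponentially in the horizon (Simchi-Levi et al. 2023, Theorem 1).

## 6 Main Results: The Parametric Case

We now consider two families with a single unknown parameter $\theta$, ranging over a compact interval $\Theta\subset(0,\infty)$.

**Proposition 6**

*(i.) Unknown market size. If $\mathcal C=\{\theta\lambda_0:\theta\in\Theta\}$ for a known function $\lambda_0$, then $\rho_\eta(\mathcal C)=0$ for every $\eta$ and every inventory level.*

*(ii.) Unknown price sensitivity. Let $\mathcal C=\{be^{-\theta p}:\theta\in\Theta\}$ with $b>0$ known, and let $x\ge MT$. Suppose that $\theta_0$ is interior to $\Theta$ and that $\eta^{-1}\log(1+\eta/\theta_0)\in(\underline p,\bar p)$. Let $u^*\approx0.963$ be the unique positive root of*

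$$
u^3=(1+u)\log^2(1+u).
$$

*If $\eta<u^*\theta_0$, then $\rho_\eta(\mathcal C)=0$ whenever $\Theta$ is short enough. If $\eta>u^*\theta_0$, then $\rho_\eta(\mathcal C)>0$ however short $\Theta$ is.*

**Discussion.** In (ii.), nature's response to the informed seller's price multiplies demand by $1/(1+\eta/\theta_0)$. Locally, then, learning is free until nature is strong enough to remove about half of the demand.

Propositions 4 and 6 also restore the distinction between parametric and nonparametric knowledge. Under expected revenue the regret vanishes in both cases. Under (1), knowing the demand function up to scale removes a loss that would otherwise persist in every large market.

We do not claim that the $n^{-1/2}$ remainder in Proposition 3 is sharp, and its constant grows as $\eta\to0$. Our proofs also use the floor $l_0$, so they do not cover demand that vanishes inside the price range.

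## A Proofs of Main Results

**Preliminaries and notation.** The constants $C_1,C_2,\dots$ do not depend on $n$, $\lambda$ or $\nu$. A time or a round is *open* if the price is not $p_\infty$. We use five facts.

**Fact 1.** We have $m_\eta\le V(\lambda)\le\bar px$, where

$$
m_\eta=\min\big\{\bar px/2,\ Tl_0(1-e^{-\eta\bar p/2})/\eta\big\}.
$$

For the upper bound, take $z=\bar p$ in (2). For the lower bound, take $p=p_\infty$ when $z\ge\bar p/2$ and $p=\bar p$ otherwise. Note that $m_\eta\ge m_1$ for $\eta\le1$.

If $G_\nu(p)\le a$, differentiation shows that $z\mapsto za+H_\nu(z,p)$ is nondecreasing on $[0,p]$. If $\lambda(p)\le a$ and $z>p$, then $za\ge p\lambda(p)\ge H_\lambda(0,p)$. Hence

$$
V(\lambda)\ge TH_\lambda(0,p)\qquad\text{whenever }\lambda(p)\le a. \tag{A-1}
$$

**Fact 2** (Brémaud 1981, Chapter VI). Fix a policy and a predictable process $\ell_t$ that is bounded above and away from zero. Let $\mathbb Q$ be the law under which sales have intensity $n\ell_t$ at open times and zero otherwise. Then $\mathbb Q$ and $\mathbb P_\lambda$ are equivalent, and

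$$
\log\frac{d\mathbb P_\lambda}{d\mathbb Q}=\int_0^T\log\frac{\lambda(p(t))}{\ell_t}\,dN(t)-n\int_{\text{open}}\big(\lambda(p(t))-\ell_t\big)\,dt .
$$

By (1), the bound $J_n^\pi(\lambda)\ge nv-C_1\sqrt n/\eta$ follows if, for some such $\mathbb Q$, every path satisfies

$$
Z:=\log\frac{d\mathbb P_\lambda}{d\mathbb Q}-\eta Y+\eta nv\ \le\ C_1\sqrt n. \tag{A-2}
$$

**Fact 3** (Zinkevich 2003). Let $\xi_{k+1}$ be the projection of $\xi_k+\alpha u_k$ onto a closed convex subset of a Hilbert space. Then every $\xi$ in that set satisfies

$$
\sum_k\langle\xi-\xi_k,u_k\rangle\le\frac{\|\xi-\xi_1\|^2}{2\alpha}+\frac\alpha2\sum_k\|u_k\|^2 .
$$

This follows by expanding and summing $\|\xi_{k+1}-\xi\|^2\le\|\xi_k+\alpha u_k-\xi\|^2$.

**Fact 4** (Cartwright and Field 1978). Since $\lambda(p)\in[l_0,M]$,

$$
\frac{\operatorname{Var}_\nu\lambda(p)}{2M}\le A_\nu(p)-G_\nu(p)\le\frac{\operatorname{Var}_\nu\lambda(p)}{2l_0}.
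$$

**Fact 5.** As is well known, a positive, continuous, strictly decreasing $\lambda$ is regular if and only if $w=1/\lambda$ is convex in the price. Indeed, if $r$ is revenue as a function of the demand rate, then $p=w\,r(1/w)$. This increasing function of $w$ is concave exactly when $r$ is, and it is concave exactly when its inverse is convex.

### A.1 Proofs of the results in Section 4

**Proof of Proposition 1.** If $a_n\le0$, then $nv(\lambda)\le n\bar px\le\bar p(\bar z+1)\sqrt n$ and there is nothing to prove. Assume $a_n>0$. We verify admissibility, record three inequalities, and combine them to obtain (A-2).

*Step 1.* By Assumption 1, $\mathcal K$ is bounded. Convergence in $\mathcal H$ implies uniform convergence, so every $(A,g,\omega)\in\mathcal K$ has $A\le M$ and $\log l_0\le g\le\log M$.

If $z_k\ge\bar z$, then $H_{\xi_k}(z_k,\cdot)\le0$, the price is $p_\infty$, and $z_{k+1}\le z_k$. Hence $z_k\le\bar z+1$ for all $k$. Also $z_{k+1}\ge\alpha\sum_{j\le k}(s_j-a_n\tau_j)$, so

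$$
\sum_{j\le k}s_j\le a_nnT+(\bar z+1)\sqrt n=nx .
$$

The policy is therefore admissible. There are at most $nx+nT+1$ rounds, and $\sum_k\tau_k=nT$.

*Step 2.* Fix $\lambda\in\mathcal C$. The vectors $u_k$ are uniformly bounded, so Fact 3 gives

$$
\sum_k\langle\phi(\lambda)-\xi_k,u_k\rangle\le C_2\sqrt n. \tag{A-3}
$$

Apply Fact 3 to $z_k$ on $[0,\infty)$ with comparison point $0$. This gives $\sum_kz_k(a_n\tau_k-s_k)\le C_3\sqrt n$. Since $z_k\le\bar z+1$ and $(a-a_n)nT=(\bar z+1)\sqrt n$, we obtain

$$
\sum_kz_k(a\tau_k-s_k)\le C_4\sqrt n. \tag{A-4}
$$

Feasibility says that $\omega\le zx+T\max_pH_\xi(z,p)$ for all $z\ge0$ and all convex combinations $\xi=(A,g,\omega)$ of the points $\phi(\cdot)$. By continuity this holds on all of $\mathcal K$. Write $\xi_k=(A_k,g_k,\omega_k)$ and $H_k=H_{\xi_k}(z_k,p_k)$. The choice of $p_k$ gives

$$
\omega_k/T-H_k\le az_k. \tag{A-5}
$$

*Step 3.* Define $\mathbb Q$ by using the rate $\ell_k=\exp\{g_k(p_k)-\eta(p_k-z_k)\}$ in open round $k$. These rates are bounded above and away from zero, and $A_k(p_k)-\ell_k=\eta H_k$.

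Take $v=v(\lambda)$ in (A-2). An open round contributes to $Z$ the amount

$$
\begin{aligned}
&s_k\log\frac{\lambda(p_k)}{\ell_k}-\tau_k(\lambda(p_k)-\ell_k)-\eta p_ks_k+\eta\tau_k\frac{v(\lambda)}T\\
&\quad=s_k\big(\log\lambda(p_k)-g_k(p_k)\big)-\tau_k\big(\lambda(p_k)-A_k(p_k)\big)+\eta\tau_k\Big(\frac{v(\lambda)}T-H_k\Big)-\eta z_ks_k\\
&\quad=\langle\phi(\lambda)-\xi_k,u_k\rangle+\eta\tau_k\Big(\frac{\omega_k}T-H_k\Big)-\eta z_ks_k .
\end{aligned}
$$

A closed round contributes $\eta\tau_kv(\lambda)/T$. This also equals the last line, because $s_k$, $H_k$ and $\chi_{p_k}$ all vanish. Summing over rounds and using (A-3)–(A-5) gives $Z\le(C_2+\eta C_4)\sqrt n$. ∎

**Proof of Proposition 2.** Fix $z\ge0$. Let $\mathbb Q$ use the rate $\ell(p)=G_\nu(p)e^{-\eta(p-z)}$ whenever an open price $p$ is posted. By (1) and Fact 2, each $\lambda$ satisfies

$$
J_n^\pi(\lambda)\le n\,\mathbb E_{\mathbb Q}\int_{\text{open}}\Big[p\ell+\frac1\eta\Big(\ell\log\frac\ell\lambda-\ell+\lambda\Big)\Big]dt,
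$$

where the integrand is evaluated at $p=p(t)$.

The law $\mathbb Q$ is the same for every $\lambda$, so we may average the integrand over $\nu$. The average is

$$
p\ell+\frac1\eta\Big(\ell\log\frac{\ell}{G_\nu}-\ell+A_\nu\Big)=z\ell+H_\nu(z,p).
$$

Finally, $n\,\mathbb E_{\mathbb Q}\int_{\text{open}}\ell\,dt=\mathbb E_{\mathbb Q}[N(T)]\le nx$. Therefore $\mathbb E_\nu[J_n^\pi]\le n\big(zx+T\max_pH_\nu(z,p)\big)$, and we minimize over $z$. ∎

**Proof of Proposition 3.** If a policy has worst case regret $R$, Proposition 2 gives $(1-R)\,\mathbb E_\nu[V]\le W(\nu)$ for every $\nu$. Hence $R\ge\rho_\eta(\mathcal C)$.

Next, $\rho_\eta(\mathcal C)\in[0,1]$, because $W\ge0$ and point masses give ratio one in (5). So $v=(1-\rho_\eta(\mathcal C))V$ is a target, and it is feasible by (5). Proposition 1 and the bound $V\ge m_\eta$ complete the proof. ∎

### A.2 Proofs of the results in Section 5

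The following two lemmas are proved in Appendix B.

**Lemma 1** *Let $f$ be drawn at random from finitely many continuous convex functions on a compact interval. Let $\sigma,\Gamma>0$, and suppose that $0\le\mathbb Ef(p)\le\Gamma$ and $\operatorname{Var}f(p)\le\sigma\,\mathbb Ef(p)$ for all $p$. Then, for an absolute constant $C_0$,*

$$
\mathbb E\big[(-\min f)^+\big]\le C_0\,\sigma\big(1+\log^+(\Gamma/\sigma)\big).
$$

**Lemma 2** *If $\lambda\in\mathcal S_\eta$, then for every $p\in[\underline p,\bar p]$,*

$$
F(p):=ap+\frac1\eta\Big(\lambda(p)-a-a\log\frac{\lambda(p)}a\Big)\ \ge\ \frac{V(\lambda)}T .
$$

**Proof of Proposition 4.** In this proof the constants do not depend on $\eta$.

*Step 1: upper bound.* Fix $\nu$ and $z\ge0$. Since $V\ge m_1$, it suffices to prove

$$
\mathbb E_\nu[V]\le zx+T\max_pH_\nu(z,p)+C_5\,\eta\log(1/\eta). \tag{A-6}
$$

For $z\ge\bar p$ this follows from $V\le\bar px$, so let $z<\bar p$. By (4), Fact 4 and a Taylor expansion, every $p\in[\underline p,\bar p]$ satisfies

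$$
(p-z)A_\nu(p)+\frac{c_1}\eta\operatorname{Var}_\nu\lambda(p)\ \le\ B:=\max_qH_\nu(z,q)+C_6\eta, \tag{A-7}
$$

where $c_1=e^{-\bar p}/(2M)$ and $B>0$. Since $1-e^{-y}\le y$, we also have

$$
V(\lambda)\le zx+T\max_{p\in[\underline p,\bar p]}(p-z)^+\lambda(p).
$$

If $B\ge\bar pM$, then (A-6) follows at once.

Otherwise put $f_\lambda(p)=B/\lambda(p)-(p-z)$, which is convex by Fact 5. Jensen's inequality and (A-7) give

$$
\mathbb E_\nu f_\lambda(p)\ge\frac{B-(p-z)A_\nu(p)}{A_\nu(p)}\ge\frac{c_1}{\eta M}\operatorname{Var}_\nu\lambda(p).
$$

Moreover, $\operatorname{Var}_\nu f_\lambda(p)\le(\bar pM)^2l_0^{-4}\operatorname{Var}_\nu\lambda(p)$. So Lemma 1 applies with $\sigma=C_7\eta$ and $\Gamma=\bar pM/l_0+\bar p$.

Because $(p-z)\lambda(p)=B-\lambda(p)f_\lambda(p)$, we have

$$
V(\lambda)\le zx+TB+TM(-\min f_\lambda)^+ .
$$

Taking expectations proves (A-6).

*Step 2: a family of alternatives.* Write $y=p-p_0$ and $\beta=b_2-b_1$. For small $\varepsilon\ge0$ let

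$$
\lambda_\varepsilon(p)=\lambda_0(p)+\beta\min\{y^+,\varepsilon\}.
$$

This moves the kink to $p_0+\varepsilon$. The function $\lambda_\varepsilon$ is concave, has slopes $-b_1$ and $-b_2$, and lies between $\lambda_0$ and $\lambda_0(\underline p)$. The reciprocal of a positive concave function is convex, so $\lambda_\varepsilon\in\mathcal L$.

Put $\varphi(p)=(1-e^{-\eta p})/\eta$ and $R=\varphi(p_0)d$. The derivative of $p\lambda_0(p)$ is at least $d-b_1p_0>0$ to the left of $p_0$, and at most $d-b_2p_0<0$ to its right. As $\eta\to0$, $\varphi(p)\to p$ in $C^1$. Hence there are $c_2,\varepsilon_0>0$ such that, for all small $\eta$,

$$
\varphi(p)\lambda_0(p)\le R-c_2|y|\quad\text{for all }p,\qquad
\varphi(p_0+\varepsilon)(d-b_1\varepsilon)\ge R+c_2\varepsilon\quad\text{for }\varepsilon\in[0,\varepsilon_0].
$$

Since $\lambda_\varepsilon(p_0+\varepsilon)=d-b_1\varepsilon\le a$, inequality (A-1) gives $V(\lambda_\varepsilon)\ge T(R+c_2\varepsilon)$.

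*Step 3: lower bound.* Let $\varepsilon_j=2^j\eta$ for $1\le j\le j^*=\lfloor\log_2(\varepsilon_0/\eta)\rfloor$. For $\delta\in(0,1)$, let $\nu$ put mass $\delta2^{-j}$ on $\lambda_{\varepsilon_j}$ and the remaining mass on $\lambda_0$. Then

$$
\mathbb E_\nu[V]\ge T(R+c_2\delta\eta j^*).
$$

For $y\le0$ all these functions agree, so $H_\nu(0,p)\le R$. For $y>0$ we have $A_\nu(p)\le\lambda_0(p)+\beta\delta y$ and

$$
\operatorname{Var}_\nu\lambda(p)\le\beta^2\delta\eta\sum_j\frac{\min\{y,\varepsilon_j\}^2}{\varepsilon_j}\le4\beta^2\delta\eta y .
$$

The last step sums two geometric series, over $\varepsilon_j\le y$ and over $\varepsilon_j>y$. By (4) and Fact 4,

$$
H_\nu(0,p)\le R-c_2y+\delta\big(\bar p\beta+2\beta^2/l_0\big)y .
$$

For a small enough $\delta$, independent of $\eta$, this is at most $R$. Hence $W(\nu)\le TR$, and (5) with $V\le\bar px$ gives $\rho_\eta(\mathcal L)\ge Tc_2\delta\eta j^*/(\bar px)$. ∎

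**Proof of Proposition 5.** We may assume $a_n>0$, since otherwise $n$ is bounded. We have $q_k\le\bar p+1$ and $q_{k+1}\ge\alpha\sum_{j\le k}(s_j-a_n\tau_j)$. Admissibility and the bound on the number of rounds follow as in Proposition 1.

*Step 1.* Fix $\lambda\in\mathcal S_\eta$. Let $\mathbb Q$ use the constant rate $\ell=a$, and take $v=V(\lambda)$ in (A-2). Define $\psi(q)=\log(\lambda(q)/a)-\eta q$ on $[\underline p,\bar p]$, and $\psi(q)=\psi(\bar p)$ for $q>\bar p$.

The function $\psi$ is bounded and $L$-Lipschitz, with $L=\overline K/l_0+\eta$. By the definition of $\mathcal S_\eta$, we have $\psi(\underline p)\ge0$ and $\psi(\bar p)\le-\eta\bar p$.

By Lemma 2, an open round contributes to $Z$ the amount

$$
\psi(q_k)(s_k-a\tau_k)+\eta\tau_k\big(V(\lambda)/T-F(q_k)\big)\le\psi(q_k)(s_k-a\tau_k).
$$

A closed round contributes $\eta\tau_kV(\lambda)/T\le\eta\bar pa\tau_k\le\psi(q_k)(s_k-a\tau_k)$. Replacing $a$ by $a_n$, we get

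$$
Z\le\sum_k\psi(q_k)(s_k-a_n\tau_k)+C_8\sqrt n .
$$

*Step 2.* Write $\alpha(s_k-a_n\tau_k)=q_{k+1}-q_k-r_k$, where $r_k\in[0,\alpha a]$ is the correction made at the floor $\underline p$. If $r_k>0$, then $q_k\le\underline p+\alpha a$, so $\psi(q_k)\ge-L\alpha a$. Thus $-\psi(q_k)r_k\le L\alpha^2a^2$ in every round.

With $\Psi$ an antiderivative of $\psi$, it follows that

$$
\alpha\,\psi(q_k)(s_k-a_n\tau_k)\le\Psi(q_{k+1})-\Psi(q_k)+C_9\alpha^2 .
$$

The first two terms telescope, and $\Psi$ is bounded on $[\underline p,\bar p+1]$. Hence $Z\le C_{10}(1/\alpha+\alpha n)=2C_{10}\sqrt n$. Facts 1 and 2 complete the proof. ∎

### A.3 Proof of the result in Section 6

**Proof of Proposition 6.** In both parts, let $t$ be the mean of $\theta$ under $\nu$.

*(i.)* The function $V(\theta\lambda_0)=\min_z\{zx+\theta T\max_pH_{\lambda_0}(z,p)\}$ is concave in $\theta$. Since $G_\nu\le A_\nu=t\lambda_0$, we have $H_\nu\ge H_{t\lambda_0}$. Therefore $W(\nu)\ge V(t\lambda_0)\ge\mathbb E_\nu[V]$.

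*(ii.)* Write $\lambda_\theta(p)=be^{-\theta p}$. Since $a\ge M$, (2) and (A-1) give

$$
U(\theta):=\frac{\eta V(\lambda_\theta)}T=\max_p\{\lambda_\theta(p)-\lambda_{\theta+\eta}(p)\}.
$$

Near $\theta_0$ the unique maximizer is $p_\theta=\eta^{-1}\log(1+\eta/\theta)$. The envelope theorem gives $U'=-p_\theta U$, and so

$$
U''=\Big(p_\theta^2+\frac1{\theta(\theta+\eta)}\Big)U .
$$

Let $u=\eta/\theta_0$ and $p_*=p_{\theta_0}$. Then $U(\theta_0)=\lambda_{\theta_0}(p_*)\,u/(1+u)$, and

$$
\Delta:=p_*^2\lambda_{\theta_0}(p_*)-U''(\theta_0)=\frac{\lambda_{\theta_0}(p_*)}{\eta^2(1+u)}\Big(\log^2(1+u)-\frac{u^3}{1+u}\Big).
$$

The product $\frac u{1+u}\big(\frac u{\log(1+u)}\big)^2$ increases strictly from $0$ to $\infty$. Hence $u^*$ is unique, and $\Delta$ has the sign of $u^*-u$. In this family $G_\nu=\lambda_t$, so

$$
\eta H_\nu(0,p)=\mathbb E_\nu[\lambda_\theta(p)]-\lambda_{t+\eta}(p).
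$$

*Case 1: $\Delta>0$.* If $\Theta$ is short enough, continuity gives two properties for every $t\in\Theta$. First, $\theta\mapsto\lambda_\theta(p_t)-U(\theta)$ is convex on $\Theta$. Second, $p_tx\ge\max_\Theta V(\lambda_\theta)$, because $p_*x\ge p_*MT>V(\lambda_{\theta_0})$.

By the first property and Jensen's inequality,

$$
\eta H_\nu(0,p_t)=U(t)+\mathbb E_\nu[\lambda_\theta(p_t)]-\lambda_t(p_t)\ge\mathbb E_\nu[U(\theta)].
$$

For $z\le p_t$, Fact 1 then gives $zx+TH_\nu(z,p_t)\ge\mathbb E_\nu[V]$. For $z>p_t$, the second property gives $zx\ge\mathbb E_\nu[V]$. Thus $W(\nu)\ge\mathbb E_\nu[V]$ for every $\nu$, and $\rho_\eta(\mathcal C)=0$.

*Case 2: $\Delta<0$.* Let $\nu$ be uniform on $\{\theta_0-\varepsilon,\theta_0+\varepsilon\}$. Then $\eta H_\nu(0,p)=\lambda_{\theta_0}(p)\cosh(\varepsilon p)-\lambda_{\theta_0+\eta}(p)$. Its maximizers converge to $p_*$ as $\varepsilon\to0$, so

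$$
\frac{\eta W(\nu)}T\le U(\theta_0)+\frac{\varepsilon^2}2p_*^2\lambda_{\theta_0}(p_*)+o(\varepsilon^2)=\mathbb E_\nu[U]+\frac{\varepsilon^2}2\Delta+o(\varepsilon^2).
$$

For small $\varepsilon$ we get $W(\nu)<\mathbb E_\nu[V]$, and hence $\rho_\eta(\mathcal C)>0$. ∎

## B Proofs of Auxiliary Results

**Proof of Lemma 1.** Consider a subinterval $[p',p'']$ with midpoint $m$. Extending the chord of each half over the other half shows that, on this subinterval, $f\ge\min\{X_1,X_2,X_3\}$, where

$$
X_1=f(m),\qquad X_2=2f(m)-f(p'),\qquad X_3=2f(m)-f(p'').
$$

The mean $\bar f=\mathbb Ef$ is continuous and convex. So the domain is covered by closed intervals of two kinds.

*First kind.* There is at most one interval on which $\bar f\le\sigma$. On it, $\mathbb E|f(p)|\le\bar f(p)+\sqrt{\sigma\bar f(p)}\le2\sigma$. Hence $\mathbb E|X_i|\le6\sigma$.

*Second kind.* For each level $h=(3/2)^j\sigma\le\Gamma$ with $j\ge0$, there are at most two intervals on which $h\le\bar f\le3h/2$. On these, $\mu_i:=\mathbb EX_i\ge h/2$ and $\operatorname{Var}X_i\le9\sigma\cdot3h/2$. The elementary inequality $(-X)^+\le(X-\mu)^2/(4\mu)$, valid for $\mu>0$, gives $\mathbb E(-X_i)^+\le7\sigma$.

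Each interval therefore contributes at most $21\sigma$ to $\mathbb E(-\min f)^+$. There are at most $3+2\log^+_{3/2}(\Gamma/\sigma)$ intervals. ∎

**Proof of Lemma 2.** Let $\hat p$ minimize $F$. If $F(\hat p)\ge a\bar p$, the claim follows from $V\le\bar px$. So assume $F(\hat p)<a\bar p$.

*Step 1: the minimizer is interior.* With $y=\log(\lambda(p)/a)$ we have $F(p)=ap+(a/\eta)(e^y-1-y)\ge ap$. Hence $\hat p<\bar p$. For $p\le p^u$ we have $y\ge\sqrt{2\eta\bar p}$, so $e^y-1-y\ge y^2/2\ge\eta\bar p$ and $F(p)>a\bar p$. Hence $p^u<\hat p<\bar p$.

*Step 2: the first order condition.* Put $w=1/\lambda$ and $l=\lambda(\hat p)$. By Fact 5, $w$ has one-sided derivatives $0\le w'_-\le w'_+$ at $\hat p$. The one-sided derivatives of $F$ there are

$$
F'_\pm=a-l(l-a)w'_\pm/\eta .
$$

The conditions $F'_-\le0\le F'_+$ force $l>a$ and

$$
w'_-=w'_+=w'(\hat p)=\frac{\eta a}{l(l-a)}. \tag{B-1}
$$

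*Step 3: a shadow price.* Since $p^u$ maximizes $p/w(p)$ and $w$ is convex,

$$
w'(\hat p)\ge\frac{w(\hat p)-w(p^u)}{\hat p-p^u}\ge\frac{w(\hat p)}{\hat p}.
$$

With (B-1) this gives $\eta\hat p\ge l/a-1\ge\log(l/a)$. Thus $z:=\hat p-\eta^{-1}\log(l/a)$ is nonnegative.

The function $p\mapsto(l-a)w(p)-1+e^{-\eta(p-z)}$ is convex. It vanishes at $\hat p$, and by (B-1) so does its derivative. It is therefore nonnegative, which means that $H_\lambda(z,p)\le(l-a)/\eta$ for all $p$. We conclude that

$$
V(\lambda)/T\le za+(l-a)/\eta=F(\hat p).\qquad∎
$$

## References

Abernethy, J., Bartlett, P. L. and Hazan, E. (2011), 'Blackwell approachability and no-regret learning are equivalent', *Conference on Learning Theory*.

Balseiro, S. R. and Gur, Y. (2019), 'Learning in repeated auctions with budgets: Regret minimization and equilibrium', *Management Science* **65**.

Besbes, O. and Rieger, A. (2026), 'Beyond expected profit: How risk aversion alters learning in the data-driven newsvendor', arXiv:2611.04310.

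Besbes, O. and Zeevi, A. (2009), 'Dynamic pricing without knowing the demand function: Risk bounds and near-optimal algorithms', *Operations Research* **57**.

Blackwell, D. (1956), 'An analog of the minimax theorem for vector payoffs', *Pacific Journal of Mathematics* **6**.

Brémaud, P. (1981), *Point Processes and Queues: Martingale Dynamics*, Springer.

Bubeck, S., Dekel, O., Koren, T. and Peres, Y. (2015), 'Bandit convex optimization: $\sqrt T$ regret in one dimension', *Conference on Learning Theory*.

Cartwright, D. I. and Field, M. J. (1978), 'A refinement of the arithmetic mean-geometric mean inequality', *Proceedings of the American Mathematical Society* **71**.

Chen, X. and Wang, Y. (2023), 'Robust dynamic pricing with demand learning in the presence of outlier customers', *Operations Research* **71**.

Dupuis, P. and Ellis, R. S. (1997), *A Weak Convergence Approach to the Theory of Large Deviations*, Wiley.

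Fan, L. and Glynn, P. W. (2021), 'The fragility of optimized bandit algorithms', arXiv:2109.13595.

Foster, D. J., Kakade, S. M., Qian, J. and Rakhlin, A. (2021), 'The statistical complexity of interactive decision making', arXiv:2112.13487.

Gallego, G. and van Ryzin, G. (1994), 'Optimal dynamic pricing of inventories with stochastic demand over finite horizons', *Management Science* **40**.

Kumar, P. R. and Becker, A. (1982), 'A new family of optimal adaptive controllers for Markov chains', *IEEE Transactions on Automatic Control* **27**.

Lei, Y., Jasin, S. and Sinha, A. (2014), 'Near-optimal bisection search for nonparametric dynamic pricing with inventory constraint', Ross School of Business Working Paper 1252.

Lim, A. E. B. and Shanthikumar, J. G. (2007), 'Relative entropy, exponential utility, and robust dynamic pricing', *Operations Research* **55**.

Maillard, O.-A. (2013), 'Robust risk-averse stochastic multi-armed bandits', *Algorithmic Learning Theory*.

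Merhav, N. (2011), 'On optimum strategies for minimizing the exponential moments of a loss function', *Communications in Information and Systems* **11**.

Robbins, H. and Monro, S. (1951), 'A stochastic approximation method', *Annals of Mathematical Statistics* **22**.

Simchi-Levi, D., Zheng, Z. and Zhu, F. (2023), 'Regret distribution in stochastic bandits: Optimal trade-off between expectation and tail risk', arXiv:2304.04341.

Wang, Z., Deng, S. and Ye, Y. (2014), 'Close the gaps: A learning-while-doing algorithm for single-product revenue management problems', *Operations Research* **62**.

Zhang, T. (2022), 'Feel-good Thompson sampling for contextual bandits and reinforcement learning', *SIAM Journal on Mathematics of Data Science* **4**.

Zinkevich, M. (2003), 'Online convex programming and generalized infinitesimal gradient ascent', *International Conference on Machine Learning*.
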